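# Undecidability of 0/±1 Facet Descriptions for Polytopes of Finite-State Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite automaton that reads an input word and makes one binary decision per letter defines one 0/1-polytope for each input. Dynamic programming optimizes over these polytopes in linear time and gives them extended formulations of linear size. We show that it is nevertheless undecidable whether all their facets have coefficients in $\{0,\pm1\}$, even if the only alternative is exponential growth of the coefficients. Whether the coefficients are bounded is a $\Sigma_2$-complete problem, and when they are bounded, no bound can be computed from the automaton. We also show that it is undecidable whether a time-invariant staircase system defines an integral polyhedron for every horizon. This holds for $0/\pm1$ data and at most two variables per inequality, where the variables need not be bounded.

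## 1 Introduction

Let $\Gamma$ be a finite alphabet and $\mathcal A$ a finite automaton over $\Gamma\times\{0,1\}$. For an *input* $v\in\Gamma^n$, define
$$P(v):=\operatorname{conv}\{x\in\{0,1\}^n:\ \mathcal A\text{ accepts }(v_1,x_1)\cdots(v_n,x_n)\}.$$
A *finite-state family* $(\mathcal A,R)$ consists of the polytopes $P(v)$ with $v$ in a regular language $R\subseteq\Gamma^+$.

A facet of a full-dimensional 0/1-polytope has a unique outer normal with coprime integer entries. The largest absolute value of an entry is the *height* of the facet. Let $H(n)$ be the largest height of a facet of a full-dimensional $P(v)$ with $v\in R$ and $|v|\le n$, and let $H(n):=1$ if there is no such polytope. The function $H$ is computable. All polytopes $P(v)$ constructed below are full-dimensional.

Grötschel and Stephan [6] used the Moore-Bellman-Ford recursion to classify the $0/\pm1$-facets of the hop constrained chain polytope, in a rooted normal form, and the 0/1-facets of its dominant. They suggested treating other problems that are solved by dynamic programming in the same way. We ask whether one can tell, from a dynamic program, if facets with small coefficients describe its polytopes completely. Finite-state families are among the simplest test cases. Two known results form the background.

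**Fact 1** (Martin, Rardin, and Campbell [12]). *For fixed $\mathcal A$, the polytope $P(v)$ is a linear image of the path polytope of an acyclic digraph with $O(|v|)$ arcs.*

Kolman, Koutecký, and Tiwary [9] obtained extended formulations of linear size for all set systems definable in monadic second-order logic (MSO) on graphs of bounded treewidth.

**Fact 2** (Papadimitriou and Yannakakis [15]; see also [4]). *Deciding whether a given rational system defines an integral polyhedron is coNP-complete.*

Karp and Papadimitriou [8] showed that NP-hard problems have no efficiently certifiable linear descriptions unless NP = coNP. That obstruction does not apply to the easy problems of Fact 1. Fact 2 concerns a single system, whereas a convex hull theorem concerns infinitely many.

To state the results, write
$$\langle x\rangle_S:=x_{t_1}-x_{t_2}+x_{t_3}-\cdots\qquad\text{for }S=\{t_1<t_2<\cdots\}.$$
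The *alternating inequalities* are
$$\langle x\rangle_S\ge0\quad\text{and}\quad\langle x\rangle_S\le1,\qquad |S|\text{ odd}.\tag{1}$$
They include the bounds $0\le x_t\le1$. Inequalities of this kind describe the min-up/min-down polytopes of Lee, Leung, and Margot [11]. We prove the following.

(i) It is undecidable whether all facets of a finite-state family have height one. This remains so under the promise that either all facets are of the form (1), or $H$ grows exponentially.

(ii) Boundedness of $H$ is $\Sigma_2$-complete, so it is undecidable even with an oracle for the halting problem. Bounded heights admit no computable bound. Unbounded heights can grow more slowly than any prescribed computable, nondecreasing, unbounded function.

(iii) Given an MSO formula that defines a system of vertex sets, it is undecidable whether the associated polytope has only $0/\pm1$-facets on every tree.

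(iv) Given $A$, $B$, and $b$, it is undecidable whether
$$\{(x_0,\dots,x_n):\ Ax_{t-1}+Bx_t\le b\ \text{ for }t=1,\dots,n\}\tag{2}$$
is integral for all $n\ge1$. Here the $x_t$ are real vectors, all data are in $\{0,\pm1\}$, and each inequality involves at most two variables.

Results (i) and (ii) hold for one fixed automaton and varying $R$. They also hold for $R=\Gamma^+$ and varying automata. Result (iv) contrasts with the theorem of Bozga, Gîrlea, and Iosif [2] that the transitive closure of such a two-variable system over the integers is definable in Presburger arithmetic.

The proofs arrange that a fractional vertex can arise only from a cycle of tight inequalities, and that such a cycle is feasible only if it traces an accepting computation of a counter machine. In (i)–(iii) this happens in the polar polytope. A counter is stored there as an alternating sum of many coordinates in $[0,1]$, so a large counter does not cause a large facet coefficient.

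Several ingredients are classical. The connection between odd cycles and half-integral vertices is familiar from Nemhauser and Trotter [14]. Forbidden pairs, used for (iv), go back to Gabow, Maheshwari, and Osterweil [5]. Checking a proposed computation one counter at a time is a standard method for min-plus automata [1].

The closest undecidability theorems known to us are Krob's on the equivalence of min-plus automata [10] and that of Hatami and Norine on inequalities between homomorphism densities [7]. They concern optimal values and validity, rather than facets or integrality.

Section 2 develops the polarity and the elementary gadgets. Section 3 proves (i)–(iv), and Section 4 discusses their scope.

## 2 Alternating systems and preliminary results

### 2.1 A polarity for 0/1-polytopes

An *alternating system* $\mathcal S$ is a set of inequalities of the form (1), written in variables $\gamma\in\mathbb R^n$, that contains all bounds $0\le\gamma_t\le1$. Let $Q(\mathcal S)$ be its solution set.

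For $x\in\{0,1\}^n$, put $x_0:=1-x_n$ and
$$S(x):=\{t\in\{1,\dots,n\}:x_t\ne x_{t-1}\}.$$
This set has odd cardinality. Let $I(x)$ be the inequality $\langle\gamma\rangle_{S(x)}\le1$ if $x_n=1$, and $\langle\gamma\rangle_{S(x)}\ge0$ if $x_n=0$. Then $I$ is a bijection from $\{0,1\}^n$ onto the alternating inequalities. Define
$$P(\mathcal S):=\operatorname{conv}\{x\in\{0,1\}^n:I(x)\in\mathcal S\}.$$

**Lemma 2.1.** *The polytope $P(\mathcal S)$ is full-dimensional. Its facets correspond bijectively to the vertices $\gamma$ of $Q(\mathcal S)$ and are given by*
$$\sum_{t=1}^n(\gamma_t-\gamma_{t+1})\,x_t\le\gamma_1,\qquad\text{where }\gamma_{n+1}:=1-\gamma_1.\tag{3}$$
*Let $q$ be the least common denominator of the entries of such a vertex.*

*(a) If $q=1$, then (3) is an alternating inequality.*

*(b) The height of (3) is at most $q$. It equals $q$ if $\gamma_1=1$ and $\gamma_2=0$.*

*Proof.* With $x_0=1-x_n$, summation by parts shows that the slack of (3) at $x\in\mathbb R^n$ is
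$$\sigma_\gamma(x)=x_n-\sum_{t=1}^n\gamma_t(x_t-x_{t-1}).$$
For a 0/1-vector $x$, this is the slack of $I(x)$ at $\gamma$. Hence (3) is valid for $P(\mathcal S)$ exactly when $\gamma\in Q(\mathcal S)$.

Let $a$ be the coefficient vector of (3). Since $\sum_ta_t=2\gamma_1-1$, the map $\gamma\mapsto a$ is an affine bijection of $\mathbb R^n$. Moreover, $\sigma_\gamma(\frac12\mathbf 1)=\frac12$ for every $\gamma$. Thus $Q(\mathcal S)$ is affinely isomorphic to the polar of $P(\mathcal S)-\frac12\mathbf 1$. As $Q(\mathcal S)$ is bounded, $\frac12\mathbf 1$ is an interior point of $P(\mathcal S)$, and polarity gives the correspondence.

(a) The 0/1-sequence $\gamma_1,\dots,\gamma_{n+1}$ changes its value an odd number of times. Let $S$ be the support of $a$. Then (3) reads $\langle x\rangle_S\le1$ if $\gamma_1=1$, and $\langle x\rangle_S\ge0$ if $\gamma_1=0$.

(b) The vector $qa$ is integral, with entries in $[-q,q]$. Now let $\gamma_1=1$ and $\gamma_2=0$, and suppose that $\mu a$ is integral for some $\mu>0$. Then $\mu=\mu a_1$ is an integer, and so is $\mu\gamma_t=\mu(1-a_1-\dots-a_{t-1})$ for every $t$. Hence $q$ divides $\mu a_1$. $\square$

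### 2.2 Blocks and links

Partition $\{1,\dots,n\}$ into nonempty intervals, called *blocks*. A block is *odd* or *even* according to its length. Its *value* is $z(B):=\langle\gamma\rangle_B$. For blocks $B_1,B_2,\dots$ listed from left to right, not necessarily adjacent,
$$\langle\gamma\rangle_{B_1\cup B_2\cup\cdots}=z(B_1)+(-1)^{|B_1|}z(B_2)+(-1)^{|B_1|+|B_2|}z(B_3)+\cdots.\tag{4}$$
A *block constraint* is an alternating inequality on a union of blocks. At a given point $\gamma$, a block is *integral* if its value is an integer, and *fractional* otherwise.

**Lemma 2.2.** *Let $\mathcal S$ consist of the bounds and of block constraints, and let $\gamma$ be a vertex of $Q(\mathcal S)$.*

*(a) Each block contains at most one fractional coordinate of $\gamma$.*

*(b) No nonzero change of the values of the fractional blocks keeps all tight block constraints tight.*

*Proof.* Two fractional coordinates in one block could be moved slightly, in both directions, without changing any block value. This proves (a). A change as in (b) could be scaled down and carried out, in both directions, on the fractional coordinates. $\square$

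Let $B$ and $C$ be odd blocks, with $B$ to the left of $C$. A *link* between them consists of an even block $E$ of its own and two block constraints, one on $B\cup E$ and one on $C\cup E$. We use two kinds.

*Difference links.* Place $E$ to the right of $C$. By (4), the two constraints concern $z(B)-z(E)$ and $z(C)-z(E)$. Each may be chosen as "$\ge0$" or as "$\le1$". For any prescribed $d\in\{-1,0,1\}$, we can therefore choose them so that, when both are tight,
$$z(C)=z(B)+d.$$

*Sum links.* Place $E$ between $B$ and $C$, and impose $z(B)-z(E)\ge0$ and $z(E)+z(C)\le1$. When both are tight,
$$z(B)+z(C)=1.$$

We name a link by the equation that it implies when tight. The equation itself is not imposed.

### 2.3 Counter machines

An *instruction* for $r$ counters is a pair $(d,Z)$ with $d\in\{-1,0,1\}^r$ and $Z\subseteq\{1,\dots,r\}$. It adds $d$ to the counters. It can be executed only if afterwards all counters are nonnegative and those in $Z$ are zero.

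An *$r$-counter machine* is a finite digraph with distinct initial and final nodes whose arcs, called *transitions*, carry instructions. A *trace* is the sequence of instructions along a directed walk from the initial to the final node. A trace need not be executable. It *accepts* $m\in\mathbb N=\{0,1,\dots\}$ if it can be executed from $(m,0,\dots,0)$ and ends with all counters zero.

Let $W$ be the set of numbers accepted by some trace, and $W_n$ the finite set of those accepted by a trace of length at most $n$.

**Theorem 2.1** (Minsky [13]). *From a program for a partial computable function $\psi$, one can compute a deterministic program with two counters, using increments, decrements, and zero tests, with the following behavior. Started at $(2^m,0)$, it halts at $(2^{\psi(m)},0)$ if $\psi(m)$ is defined, and it does not halt otherwise.*

With spare counters, one can first convert $m$ into $2^m$, then run this program, and finally empty the counters. This gives a four-counter machine for which $W$ is the domain of $\psi$ and every trace accepting $m$ has length greater than $\psi(m)$. Theorem 2.1 also implies that it is $\Sigma_1$-complete to decide whether a two-counter machine accepts $0$.

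## 3 Main results

### 3.1 Facets of finite-state families

Fix a four-counter machine $M$ and a parameter $\delta\in\{0,1\}$. A *layout* is an alternating system of the following form.

It begins with one odd block $o_0$, which we regard as round $0$. One or more *rounds* follow. Each round belongs to a trace $(d^1,Z^1),\dots,(d^T,Z^T)$ of $M$, and different rounds may use different traces. A round has odd blocks
$$o,\qquad w,\qquad p_{i,t}\quad(1\le i\le4,\ 0\le t\le T),$$
and we write $u:=p_{1,0}$. Its links are
$$\begin{aligned}
z(o)&=z(u)-\delta,\\
z(p_{i,t})&=z(p_{i,t-1})+d^t_i\qquad(1\le i\le4,\ 1\le t\le T),\\
z(p_{2,T})&=z(p_{1,T}),\qquad z(p_{3,0})=z(p_{2,0}),\qquad z(p_{4,T})=z(p_{3,T}),\\
z(p_{4,0})+z(w)&=1.
\end{aligned}\tag{5}$$
Its constraints on single blocks are
$$\begin{aligned}
z(p_{i,t})&\ge0&&\text{for all }i,t,\\
z(p_{i,t})&\le1&&\text{if }t=0\text{ and }i\ge2,\ \text{ or }t=T,\ \text{ or }t\ge1\text{ and }i\in Z^t,\\
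z(w)&\le1.
\end{aligned}\tag{6}$$

The blocks of a round are arranged from left to right in *stages* $0,\dots,T$.

- Stage $0$ consists of $p_{1,0},\dots,p_{4,0}$, the even block of the sum link, $w$, $o$, and the even blocks of the two difference links within this stage, in that order.
- Stage $t\ge1$ consists of $p_{1,t},\dots,p_{4,t}$, followed in a fixed order by the even blocks of the links whose right odd block lies in stage $t$.

Apart from their parities, the lengths of the blocks are arbitrary.

Denote the blocks $o,u,w$ of round $j\ge1$ by $o_j,u_j,w_j$. Consecutive rounds are joined by
$$K_j:\qquad z(o_{j-1})-z(u_j)+z(w_j)\le1,\tag{7}$$
which is a block constraint by (4). The layout consists of the bounds, the link constraints, (6), and (7).

Regard the link constraints as edges between blocks. The blocks of a round then form a single path, whose odd blocks appear in the order
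$$o,\ p_{1,0},\dots,p_{1,T},\ p_{2,T},\dots,p_{2,0},\ p_{3,0},\dots,p_{3,T},\ p_{4,T},\dots,p_{4,0},\ w.\tag{8}$$

**Lemma 3.1.** *There is an automaton $\mathcal A_0$, independent of $M$ and $\delta$, with the following property. From $M$ and $\delta$ one can compute a regular language $R$ such that the family $(\mathcal A_0,R)$ consists exactly of the polytopes $P(\mathcal S)$ of the layouts $\mathcal S$.*

*Proof.* Encode a layout with one letter per coordinate. The letter records:

- whether the coordinate is the first of its block;
- the role of the block in its stage, or that the block is $o_0$;
- whether the stage is the first or the last of its round;
- the instruction of the stage, or $\delta$ in the case of stage $0$.

This is a fixed finite alphabet. A finite automaton can check the order and the parities of the blocks, and that the instructions of each round form a trace of $M$. So the codes form a regular language $R$.

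The automaton $\mathcal A_0$ guesses $x_n$, verifies the guess at the end, and remembers the previous bit. It thus knows whether the current position lies in $S(x)$. It accepts if $|S(x)|=1$.

Otherwise, it checks that $S(x)$ is a union of at most three blocks. It stores their letters and the numbers of stage and round boundaries between them, counted up to two. Together with $x_n$, these data determine whether $I(x)$ belongs to the layout. $\square$

Let $\gamma$ be a vertex of $Q(\mathcal S)$ for a layout $\mathcal S$ with $n$ coordinates. The two blocks of a tight link constraint are both integral or both fractional. A *piece* is a connected component of the graph formed by the fractional blocks and the tight link constraints between them. A piece is a subpath of one round, and its values agree modulo $1$ up to sign.

**Lemma 3.2.** *The block $o_0$ is integral. Each round $j\ge1$ contains at most one piece. If it contains one, then $K_j$ is tight and the piece contains $u_j$ or $w_j$.*

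*Proof.* A *motion* of a round is a change $\varepsilon$ of the values of its fractional blocks that keeps its tight link constraints tight. We put $\varepsilon=0$ on integral blocks. The motions form a vector space with one dimension for each piece. For $j\ge1$, let
$$\Delta_j(\varepsilon):=\varepsilon(w_j)-\varepsilon(u_j).$$
If a piece contains $u_j$ or $w_j$, then a nonzero motion supported on it has $\Delta_j\ne0$. This is clear if it contains only one of the two. If it contains both, then (5) gives $\varepsilon(w_j)=-\varepsilon(u_j)\ne0$.

Suppose that round $j$ has a nonzero motion $\varepsilon$, and that $j=0$, or $K_j$ is not tight, or $\Delta_j(\varepsilon)=0$. Give all earlier rounds the zero motion. Extend $\varepsilon$ to the rounds $i=j+1,j+2,\dots$ in turn, as follows.

- If $K_i$ is tight and $\varepsilon(o_{i-1})\ne0$, then $o_{i-1}$ is fractional. Hence $u_i$ or $w_i$ is fractional, and we choose a motion of round $i$ with $\Delta_i=-\varepsilon(o_{i-1})$.
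- Otherwise, we choose the zero motion.

The resulting change preserves all tight link constraints and all tight constraints (7). Tight constraints (6) involve only integral blocks. This contradicts Lemma 2.2 (b).

Thus round $0$ has no piece. If round $j\ge1$ has a piece, then $K_j$ is tight and $\Delta_j$ is injective on the motions of that round. The assertions follow. $\square$

**Lemma 3.3.** *If $W_n=\emptyset$, then $\gamma$ is integral. If $\delta=1$, then $2^{|W_n|}\gamma$ is integral.*

*Proof.* By Lemma 2.2 (a), it suffices to bound the denominators of the block values. Consider a round $j$ that contains a piece, and put $\zeta:=z(o_{j-1})$. By Lemma 3.2, $K_j$ is tight and there are two cases.

*Case 1: The piece contains exactly one of $u_j$ and $w_j$.* The other block is integral. By (7), the values in the piece are congruent to $\pm\zeta$ modulo $1$.

*Case 2: The piece contains both.* By (8), all links between $u_j$ and $w_j$ are tight. So all $z(p_{i,t})$ have the same fractional part $\theta\in(0,1)$. By (5) and (6), the integers $\lfloor z(p_{i,t})\rfloor$ are the counters in an accepting execution of the trace of the round. Hence $m:=\lfloor z(u_j)\rfloor$ lies in $W_n$. Since $z(u_j)=m+\theta$ and $z(w_j)=1-\theta$, tightness of $K_j$ gives
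$$\zeta=m+2\theta.\tag{9}$$
In particular $m<\zeta$, and the denominator of the values in the piece divides twice that of $\zeta$.

In the first round that contains a piece, $\zeta$ is an integer, so Case 2 applies. This proves the first assertion.

Now let $\delta=1$, and put $N(s):=|\{m\in W_n:m>s\}|$. We show by induction on $j$ that
$$2^{N(z(o_j))}\,z(o_j)\in\mathbb Z.\tag{10}$$
This is trivial if $o_j$ is integral, and in particular for $j=0$. Otherwise the piece of round $j$ contains $o_j$. By Lemma 3.2 and (8), it also contains $u_j$. Using $z(w_j)\le1$, we get
$$z(o_j)=z(u_j)-1=\zeta+z(w_j)-2<\zeta.$$
Thus $N(z(o_j))\ge N(\zeta)$, which settles Case 1. In Case 2 we have $z(o_j)<m<\zeta$, so $N(z(o_j))\ge N(\zeta)+1$. This proves (10).

By (10), the denominator in any piece divides $2^{N(\zeta)}$ in Case 1 and $2^{N(\zeta)+1}$ in Case 2. In Case 2, the number $m\in W_n$ is not counted by $N(\zeta)$. Both exponents are therefore at most $|W_n|$. $\square$

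**Lemma 3.4.** *Let $h\ge1$ and $m_1,\dots,m_h\in W$, with $m_{j+1}=m_j-\delta$ for $j<h$. Then there is a layout $\mathcal S$ such that $P(\mathcal S)$ has a facet of height $2^h$. For $\delta=0$ and fixed $M$ and $m_1$, it can be chosen with $O(h)$ coordinates.*

*Proof.* For round $j=1,\dots,h$, take a trace that accepts $m_j$. Let $z(p_{i,t})$ be $2^{-j}$ plus the value of counter $i$ after $t$ steps. Determine the other values of the round by making all its link constraints tight, and set $z(o_0):=m_1+1$. Then (6) holds. Moreover,
$$z(o_{j-1})=m_j+2\cdot2^{-j}\qquad\text{for all }j\ge1,$$
so every $K_j$ is tight.

Any prescribed value is attained in a sufficiently long block of either parity, with entries in $[0,1]$ of which at most one is fractional. For a positive value, fill the odd positions of the block from the left; for a negative value, fill the even positions. Choose $\gamma$ in this way, with $|o_0|\ge3$. Then $\gamma\in Q(\mathcal S)$, $\gamma_1=1$, and $\gamma_2=0$.

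The tight bounds fix $o_0$ and leave one free coordinate in every other block. The links leave one degree of freedom per round. The equations $K_1,\dots,K_h$ remove these one after another, by (9). So $\gamma$ is a vertex. Its least common denominator is $2^h$, and Lemma 2.1 (b) applies.

For $\delta=0$, all rounds can use the same trace and the same block lengths. $\square$

Lemmas 2.1, 3.1, 3.3, and 3.4 together give the following theorem.

**Theorem 3.1.** *From a four-counter machine $M$ and $\delta\in\{0,1\}$, one can compute a finite-state family $(\mathcal A_0,R)$ of full-dimensional 0/1-polytopes with these properties.*

*(a) If $W=\emptyset$, then all facets are given by alternating inequalities.*

*(b) If $\delta=0$ and $W\ne\emptyset$, then $H(n)\ge2^{cn}$ for some $c>0$ and all large $n$.*

*(c) If $\delta=1$, then $H(n)\le2^{|W_n|}$ for all $n$, and $\sup_nH(n)\ge2^h$ whenever $\{0,\dots,h-1\}\subseteq W$.* $\square$

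**Theorem 3.2.** *The following statements hold for the families $(\mathcal A_0,R)$ with varying $R$, and also for the families $(\mathcal A,\Gamma^+)$ with varying $\mathcal A$. Only families of full-dimensional polytopes are needed for the hardness and existence claims.*

*(a) Deciding whether $H(n)=1$ for all $n$ is $\Pi_1$-complete. No algorithm distinguishes the families whose facets are all given by alternating inequalities from those for which $H$ grows at least exponentially.*

*(b) Deciding whether $H$ is bounded is $\Sigma_2$-complete.*

*(c) No algorithm, given a family with bounded $H$, computes an upper bound on $H$.*

*(d) For every computable, nondecreasing, unbounded $g:\mathbb N\to\{1,2,\dots\}$, there is a family for which $H$ is unbounded and $H\le g$.*

*Proof.* Given $(\mathcal A_0,R)$, let $\mathcal A$ act like $\mathcal A_0$ on inputs in $R$ and accept every $x$ on all other inputs. This adds only cubes to the family, so it suffices to treat $(\mathcal A_0,R)$. Since $H$ is computable from the family, the problems in (a) and (b) lie in $\Pi_1$ and $\Sigma_2$, respectively. By Section 2.3, any recursively enumerable set can be taken as $W$.

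(a) Emptiness of recursively enumerable sets is $\Pi_1$-complete. Apply Theorem 3.1 (a) and (b) with $\delta=0$.

In the remaining parts, we use Theorem 3.1 (c).

(b) Finiteness of a recursively enumerable set $U$ is $\Sigma_2$-complete [16]. Take $W:=\{m:|U|>m\}$. Then $\sup H=2^{|U|}$ if $U$ is finite, and $H$ is unbounded otherwise.

(c) Given a Turing machine, let $W:=\{0,\dots,s-1\}$ if it halts after exactly $s$ steps, and $W:=\emptyset$ if it never halts. This set is recursively enumerable, uniformly in the machine. We have $\sup H=2^s$ in the first case and $\sup H=1$ in the second. An upper bound on $H$ would therefore decide whether the machine halts.

(d) Apply Section 2.3 to $\psi(m):=\min\{n:g(n)\ge2^{m+1}\}$. Then $W=\mathbb N$, so $H$ is unbounded. If $m\in W_n$, then $\psi(m)\le n$ and hence $2^{m+1}\le g(n)$. It follows that $H(n)\le2^{|W_n|}\le g(n)$. $\square$

For an MSO formula $\varphi(X)$ and a graph $G$, let $P_\varphi(G)$ be the convex hull of the incidence vectors of the vertex sets that satisfy $\varphi$, as in [9].

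**Corollary 3.1.** *It is undecidable whether, for a given $\varphi$, all facets of $P_\varphi(G)$ have height one for all trees $G$. This holds even if all these polytopes are full-dimensional.*

*Proof.* Identify the letters of $\Gamma$ with the numbers $2,\dots,|\Gamma|+1$. Encode $v\in\Gamma^n$ as a path on $n$ vertices, with $v_t$ leaves attached to vertex $t$ and $|\Gamma|$ further leaves attached to the first vertex. The path, its direction, and the letters are MSO-definable in this tree.

By Büchi's theorem [3], regular languages are effectively MSO-definable. So we can compute a formula $\varphi(X)$ that says: if $G$ encodes a word $v\in R$, then $\mathcal A_0$ accepts $v$ together with the restriction of $X$ to the path. Then $P_\varphi(G)$ is either a cube or the product of $P(v)$ and a cube. Apply Theorem 3.2 (a). $\square$

### 3.2 Integrality of time-invariant systems

In Section 3.1, the input supplies the traces. System (2) has no input, so the tight inequalities themselves have to select a trace.

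**Theorem 3.3.** *Deciding whether the polyhedron (2) is integral for all $n\ge1$ is $\Pi_1$-complete. This holds even if $A$, $B$, and $b$ have entries in $\{0,\pm1\}$, each row of $(A\ B)$ has at most two nonzero entries, and all the polyhedra are nonempty and pointed.*

*Proof.* Integrality is decidable for each fixed $n$, so the problem lies in $\Pi_1$. Let $M$ be a two-counter machine. We construct a system that is integral for all $n$ if and only if $M$ does not accept $0$.

*Connections.* Each period $t$ has variables $y^1_t,y^2_t\ge0$. A *connection* from a variable $y$ to a variable $y'$ has a rule $\rho$, which is either $\rho(y)=y+d$ or $\rho(y)=1-y$. It has its own *upper* variables $g_0,\dots,g_k\ge0$ and *lower* variables $f_1,\dots,f_k$, where $k\ge1$, subject to
$$g_0\ge\rho(y),\qquad f_i\le g_{i-1},\quad f_i\le g_i\quad(1\le i\le k),\qquad g_k\ge y'.\tag{11}$$
A *tested* connection has the further constraint $f_1\le1$.

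A connection is *active* at a point if all inequalities (11) are tight there. In that case all its variables equal $y'=\rho(y)\ge0$.

Period $t$ has the following connections.

- For each transition $\tau$, with instruction $(d,Z)$, and for $i=1,2$, the connection $(\tau,i,t)$ goes from $y^i_{t-1}$ to $y^i_t$. Its rule is $y+d_i$, and it is tested if $i\in Z$.
- The connection $(\mathrm{start},t)$ goes from $y^1_t$ to $y^2_t$ and has the rule $1-y$.
- The connection $(\mathrm{stop},t)$ goes from $y^1_t$ to $y^2_t$, has the rule $y$, and is tested.

*Conflicts.* We declare the following pairs of connections to be in conflict:

1. $(\tau,1,t)$ and $(\tau',2,t)$, if $\tau\ne\tau'$;
2. $(\tau,1,t-1)$ and $(\tau',1,t)$, if $\tau'$ does not begin where $\tau$ ends;
3. $(\mathrm{start},t-1)$ and $(\tau,1,t)$, if $\tau$ does not begin at the initial node;
4. $(\tau,1,t)$ and $(\mathrm{stop},t)$, if $\tau$ does not end at the final node;
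5. $(\mathrm{start},t)$ and $(\mathrm{stop},t)$, as well as $(\mathrm{start},t)$ and every $(\tau,1,t)$.

For each conflict, take a lower variable from each of the two connections, say $f$ and $f'$, and impose
$$f+f'\le-1.\tag{12}$$
We choose $k$ large enough that no lower variable is used in two conflicts, and we make the same choices in every period. By (12), two conflicting connections are never both active.

Let $x_t$ collect the variables of period $t$. Keep the inequalities whose variables all lie in the periods $0,\dots,n$. In particular, the connections $(\tau,i,0)$ lose their first inequality. The system has the form (2), with the constraints internal to a period listed for both $x_{t-1}$ and $x_t$.

The polyhedron is nonempty, because upper variables can be made large and lower variables very negative. It is pointed, because the variables $y$ and $g$ are nonnegative and every $f$ is bounded above by some $g$.

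*An accepting trace gives a non-integral polyhedron.* Suppose that the transitions $\tau_1,\dots,\tau_n$ accept $0$. Let $y^i_t$ be $\frac12$ plus the value of counter $i$ after $t$ steps. Make $(\mathrm{start},0)$, $(\mathrm{stop},n)$, and all $(\tau_t,i,t)$ active. No two of them conflict. In every other connection, make the upper variables large and the lower variables very negative. This gives a feasible point.

The face on which these connections are active is therefore nonempty. Every point of it satisfies
$$y^1_0=y^1_n=y^2_n=y^2_0\qquad\text{and}\qquad y^1_0+y^2_0=1.$$
So the face contains no integer point.

*A fractional vertex gives an accepting trace.* At a non-integral vertex, form the graph whose nodes are the fractional variables and whose edges are the tight inequalities between them. Since the data are in $\{0,\pm1\}$, every tight inequality that contains a fractional variable is such an edge. Call an edge a *sum edge* if its two coefficients have the same sign.

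Suppose that every cycle has an even number of sum edges. Then we can give the nodes signs that differ exactly across the sum edges. Moving each variable by a small multiple of its sign preserves all tight inequalities, which is impossible at a vertex. Hence some simple cycle $C$ has an odd number of sum edges.

The cycle $C$ contains no edge (12). Otherwise $f$ and $f'$ would each have a second edge in $C$, necessarily leading to an upper variable. Both would then be nonnegative, contrary to (12).

Consequently, $C$ consists of complete active connections, and an odd number of them are start connections. On the nodes $y^i_t$, the connections form a ladder with parallel edges. Its rungs are the start and stop connections. A simple cycle in this ladder uses either no rung or exactly two. So $C$ uses one rung $(\mathrm{start},s)$, one rung $(\mathrm{stop},s')$, and one connection on each side for every step between them.

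Conflict 5 forces $s<s'$. Conflicts 1–4 show that both sides of $C$ follow the same walk from the initial to the final node of $M$.

All variables on $C$ are fractional and nonnegative. From $y^1_s+y^2_s=1$ and $y^1_{s'}=y^2_{s'}\le1$, their integer parts vanish in the periods $s$ and $s'$. In between, the integers $\lfloor y^i_t\rfloor$ follow the updates of the instructions, and the tested connections enforce the zero tests. Thus $M$ accepts $0$. $\square$

The proof remains valid if, for horizon $n$, every variable is confined to $[-n-2,\,n+2]$. The theorem therefore also holds for polytopes whose variable bounds grow with the horizon.

## 4 Concluding remarks

The approach of Grötschel and Stephan reads facets off the projection cone of a dynamic program. Theorem 3.2 marks a limit of that approach. For the automaton $\mathcal A_0$, the dynamic programming digraph has constant width. Still, no algorithm can decide whether $0/\pm1$-inequalities suffice on a given regular class of inputs.

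The limit also concerns proofs. A $\Pi_1$-complete set is not recursively enumerable, and ZFC, if consistent, proves no false $\Pi_1$-statement. Hence, if ZFC is consistent, there is a finite-state family that is completely described by alternating inequalities, although this cannot be proved in ZFC. Likewise, there is a system (2) whose integrality for all horizons is true but unprovable.

These theorems concern dynamic programs in general, and we claim no undecidability for the hop constrained chain polytope itself. Two questions are left open. The first is whether Theorem 3.2 holds without an input word, that is, for the polytopes $\operatorname{conv}(L\cap\{0,1\}^n)$ of a regular language $L$. The second is whether it holds for the dominants of finite-state 0/1-polytopes, whose facets have no coefficients of opposite signs.
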